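# On the number of partitions needed to turn Correlation Clustering into Consensus Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus Clustering is the special case of Correlation Clustering in which the two scores of a pair count the input partitions that join it and those that separate it. We ask how many partitions are needed to reproduce a given instance of Correlation Clustering, up to adding one constant to all scores. We consider instances on $n$ elements in which the scores of each pair are nonnegative integers with the same sum $W\le n^c$, for a small absolute constant $c>0$. Let $-\lambda$ be the least eigenvalue of the matrix of score differences on the space of zero-sum vectors. We prove that the minimum number of partitions lies between $\lambda$ and $\lambda+O(n\log(W\log n)/\log n)$. In the worst case the error term is optimal up to a constant factor when $W\ge\log n$, and up to a factor $O(\log\log n)$ otherwise. As a consequence, $(1+o(1))n$ partitions are necessary and sufficient to obtain every graph on $n$ vertices as a majority graph.

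## 1. Introduction

Many clustering methods see their data only through pairwise comparisons. In CORRELATION CLUSTERING [3] every pair $e$ of elements has a similarity score $a(e)$ and a dissimilarity score $b(e)$. A partition earns $a(e)$ if it co-clusters $e$ and $b(e)$ otherwise. In CONSENSUS CLUSTERING the scores come from a list of input partitions: $a(e)$ of them co-cluster $e$, and $b(e)$ do not.

Bonizzoni, Della Vedova, Dondi and Jiang [6] studied the two problems together. They extended an approximation scheme from the first to the maximization version of the second. They also proved that the minimization version of the second is APX-hard, by realizing a class of gadget graphs with three partitions. That version has a $\frac43$-approximation algorithm [1], and a randomized $(1.21+\varepsilon)$-approximation was found recently [2].

It was noted in [5] that some instances of CORRELATION CLUSTERING are not instances of CONSENSUS CLUSTERING. However, adding the same constant to all scores does not change the difference in value between any two solutions. If such a shift is allowed, every instance with integer scores of constant sum does come from a list of partitions. We ask how long the list must be.

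For rankings the analogous question is classical. McGarvey [16] showed that every tournament is a majority relation, and Debord [8] extended this to prescribed margins. Stearns [19] and Erdős and Moser [10] proved that the worst tournament on $n$ alternatives needs $\Theta(n/\log n)$ voters.

For partitions, representations of this kind appear in NP-hardness proofs [13], but we are not aware of a study of their minimum size. Two upper bounds follow from known results for unweighted instances, where $a(e)\in\{0,1\}$ and $b(e)=1-a(e)$. Edge coloring gives at most $2n-1$ partitions for every instance. The clique partitions of random graphs found by Guo, Patton and Warnke [11, Theorem 7] give $O(n/\log n)$ partitions for almost every instance. In the other direction, co-clustering matrices are positive semidefinite, and this standard fact (see [9]) bounds the number of partitions from below by an eigenvalue.

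We show that the eigenvalue bound is nearly attained by every instance whose integer scores have a constant sum $W\le n^c$. The additive error is $O(n\log(W\log n)/\log n)$, while the eigenvalue can be of order $Wn$. For $W\ge\log n$ a counting argument shows that an error of this order does occur. We also obtain the analogue for partitions of the Stearns–Erdős–Moser theorem, with its leading constant: the answer is $(1+o(1))n$. The eigenvalue can be computed in polynomial time, but we do not claim a polynomial-time construction of the partitions.

Section 2 fixes the notation and Section 3 gives the lower bounds. Section 4 derives the upper bounds from a decomposition lemma, which is proved in Section 5.

## 2. Preliminaries

Let $U$ be a universe of $n$ elements, and let $P(X)$ denote the set of pairs of elements of $X$. A *profile* $\Pi$ is a list of partitions of $U$, with repetitions allowed. For a pair $e$, we write $s_\Pi(e)$ for the number of partitions of $\Pi$ that co-cluster $e$, and $d_\Pi(e)$ for the number that do not. The *majority graph* of $\Pi$ consists of the pairs with $s_\Pi(e)>d_\Pi(e)$. A *correlation graph* is the complete graph on $U$ with scores $a(e)$ and $b(e)$ on each edge.

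**Definition 2.1.** Let $W$ be a positive integer. A *$W$-graph* is a correlation graph $G$ whose scores are nonnegative integers with $a(e)+b(e)=W$ for all $e$. A profile $\Pi$ *represents* $G$ if $s_\Pi(e)-d_\Pi(e)=a(e)-b(e)$ for all $e$. We denote by $\kappa(G)$ the minimum number of partitions in such a profile.

If $k$ partitions represent $G$, then $s_\Pi$ and $d_\Pi$ are obtained by adding $(k-W)/2$ to $a$ and $b$. Hence $G$ and $\Pi$ have the same optimal solutions. The unweighted instances are the $1$-graphs.

We identify a function on pairs with a symmetric matrix having zero diagonal. The all-ones matrix is $J$, the principal submatrix of $A$ indexed by $Q$ is $A_Q$, and $|x|$ is the Euclidean norm of a vector $x$.

**Definition 2.2.** For a symmetric matrix $A$, let
$$\lambda(A)=\max\Big\{-x^TAx:\ |x|=1,\ \sum_i x_i=0\Big\}.$$

**Lemma 2.1.** *Let $A$ be a symmetric $n\times n$ matrix with zero diagonal.*

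1. *For $\alpha\ge0$ and real $\beta$, we have $\lambda(\alpha A+\beta(J-I))=\alpha\lambda(A)+\beta$.*
2. *If the entries of $A$ lie in $[0,W]$, then $0\le\lambda(A)\le Wn/2$.*

**Proof.** A zero-sum unit vector satisfies $x^T(J-I)x=-1$, which gives (1). A vector with two nonzero coordinates shows that $\lambda(A)\ge0$. The positive coordinates of a zero-sum unit vector sum to at most $\sqrt n/2$, and so do the absolute values of its negative coordinates. Thus $-x^TAx\le 2W(\sqrt n/2)^2$. □

We use two inequalities from [12].

- **Hoeffding's inequality.** The average of $q$ independent variables with values in an interval of length $l$ exceeds its mean by $\delta$ with probability at most $\exp(-2q\delta^2/l^2)$. The same holds for sampling without replacement.
- **The Azuma–Hoeffding inequality.** A sum of martingale differences bounded in absolute value by constants $c_i$ is below $-\delta$ with probability at most $\exp(-\delta^2/(2\sum c_i^2))$.

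A matching is regarded as a partition into pairs and singletons. By greedy coloring, a multigraph of maximum degree $\Delta$ splits into at most $2\Delta$ matchings.

## 3. Lower bounds on the number of partitions

In this section we describe two obstructions to short representations. The first is spectral.

**Lemma 3.1.** *A profile $\Pi$ of $k$ partitions satisfies $k\ge\lambda(s_\Pi)$. Every $W$-graph $G$ satisfies $\kappa(G)\ge\lambda(a-b)$.*

**Proof.** The matrix $s_\Pi+kI$ is the sum of $\mathbf 1_X\mathbf 1_X^T$ over all sets $X$ of all partitions of $\Pi$. It is therefore positive semidefinite, and $\lambda(s_\Pi)\le k$. If $\Pi$ represents $G$, then $a-b=2s_\Pi-k(J-I)$, so $\lambda(a-b)=2\lambda(s_\Pi)-k\le k$. □

For complete bipartite graphs the argument needs only the signs of the margins.

**Lemma 3.2.** *If the majority graph of $k$ partitions is $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$, with $n\ge2$, then $k\ge n-1$.*

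**Proof.** Let the sides have sizes $n_1$ and $n_2$. Let $x$ equal $1/n_1$ on the first side and $-1/n_2$ on the second. The quantity $s_\Pi(e)-\lfloor k/2\rfloor$ is at least $1$ between the sides and at most $0$ inside them. Since $x^TJx=0$,
$$0\le x^T\big(s_\Pi+kI-\lfloor k/2\rfloor J\big)x\le\lceil k/2\rceil\Big(\frac1{n_1}+\frac1{n_2}\Big)-2 .$$
Thus $k+1\ge4n_1n_2/n>n-1$. □

The second obstruction is that there are few short profiles.

**Theorem 3.3.** *For all sufficiently large $n$ and $1\le W\le n^{1/5}$, there is a $W$-graph $G$ on $n$ elements with*
$$\kappa(G)\ge\lambda(a-b)+\frac{n\ln(W+1)}{4\ln n}.$$

**Proof.** Choose the scores $a(e)$ independently and uniformly in $\{0,\dots,W\}$. The margins $w=a-b$ are independent, have mean zero, and are bounded by $W$ in absolute value. At most $2n^3$ closed walks of length four use no edge exactly once, so $\mathbb E\operatorname{tr}w^4\le2n^3W^4$. By Markov's inequality, $\lambda(w)\le2Wn^{3/4}\le 2n^{19/20}$ with probability at least $7/8$.

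Let $k_0=\lfloor n\ln(W+1)/(3\ln n)\rfloor$. There are at most $n^{nk_0}\le(W+1)^{n^2/3}$ profiles with fewer than $k_0$ partitions. Each represents at most one of the $(W+1)^{n(n-1)/2}$ possible $W$-graphs. Hence $\kappa(G)\ge k_0$ with probability $1-o(1)$. A graph with both properties proves the theorem. □

## 4. The spectral bound is nearly attained

From now on $c>0$ is a sufficiently small absolute constant, $n$ is sufficiently large, and $1\le W\le n^c$. We set
$$h=\lceil W\ln n\rceil,\qquad f=\frac{n\ln h}{\ln n}.$$
All implicit constants are absolute. Since $\ln n\le h\le n^{2c}$, each of the finitely many inequalities of the form $h^{O(1)}\le n^{\Omega(1)}$ used below holds once $c$ is small enough.

Our upper bounds all follow from the next lemma.

**Lemma 4.1.** *There is a constant $C\ge1$ such that, for every $A:P(U)\to\{0,\dots,W\}$, some profile $\Pi$ of at most $\lambda(A)+Cf$ partitions satisfies $s_\Pi(e)=A_e+7h^7$ for all pairs $e$.*

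**Theorem 4.2.** *For sufficiently large $n$ and $W\le n^c$, every $W$-graph $G$ on $n$ elements satisfies*
$$\lambda(a-b)\le\kappa(G)\le\lambda(a-b)+O\Big(\frac{n\log(W\log n)}{\log n}\Big).$$

**Proof.** The lower bound is Lemma 3.1. Apply Lemma 4.1 to $A=a$, and add copies of the partition into singletons until there are $t=\lfloor\lambda(a)+Cf\rfloor$ partitions. Since $f\ge n/\ln n$, we have $t\ge14h^7+W$. Now add $t-14h^7-W$ copies of the partition $\{U\}$. The resulting profile satisfies
$$s_\Pi(e)=a(e)+t-7h^7-W,\qquad d_\Pi(e)=b(e)+t-7h^7-W,$$
so it represents $G$. Its size is at most $2t-W\le 2\lambda(a)-W+2Cf=\lambda(a-b)+2Cf$. □

By Theorem 3.3 the error term has the optimal order when $\ln n\le W\le n^c$. For smaller $W$ it is optimal within a factor $O(\log\log n)$.

**Corollary 4.3.** *Let $k(n)$ be the least integer such that every graph on $n$ vertices is the majority graph of at most $k(n)$ partitions. Then*
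$$n-1\le k(n)\le n+O\Big(\frac{n\log\log n}{\log n}\Big).$$
*The upper bound holds even if every pair must be decided by a margin of one.*

**Proof.** A $1$-graph has $\lambda(a-b)=2\lambda(a)-1\le n-1$ by Lemma 2.1. Apply Theorem 4.2 and Lemma 3.2. □

We can also reproduce the scores without any shift, provided the similarity scores are not too small. By Lemma 3.1, this requires $k\ge\lambda(a)$.

**Theorem 4.4.** *Let $n$ be sufficiently large and $W\le n^c$. Consider a correlation graph with integer scores such that $a(e)+b(e)=k$ and $a_0\le a(e)\le a_0+W$ for all $e$, where $a_0\ge7h^7$ is an integer. If $k\ge\lambda(a)+Cf$, then some profile of $k$ partitions has $s_\Pi=a$ and $d_\Pi=b$.*

**Proof.** Apply Lemma 4.1 to $A=a-a_0(J-I)$, which has $\lambda(A)=\lambda(a)-a_0$. Add $a_0-7h^7$ copies of $\{U\}$. This gives $s_\Pi=a$ with at most $k$ partitions. Complete the profile with partitions into singletons. □

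Some lower bound on $a_0$ is needed. If $a$ is the adjacency matrix of a star, then $\lambda(a)<2$, but $s_\Pi=a$ requires $n-1$ partitions.

An exact criterion should not be expected either. Let $a$ be the adjacency matrix of a triangle-free graph of maximum degree three. Three partitions with $s_\Pi=a$ exist exactly when the graph is $3$-edge-colorable, and deciding this is NP-complete [15].

## 5. The construction

In this section we prove Lemma 4.1. We fix $A$ and put
$$\lambda=\lambda(A),\qquad q=h^7,\qquad g=q/\ln n,\qquad t_1=\lceil\lambda+10n/\ln n\rceil .$$
Note that $g\ge h^6$, $Wq/h\le g$ and $t_1\le Wn$.

The construction has three steps. First, $t_1$ independent random partitions give nearly the right scores in expectation. Then $O(f)$ further partitions cancel the random fluctuations on almost all pairs. Finally an explicit construction repairs the remaining pairs.

### 5.1. A random partition with the right expectation

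Rounding by random hyperplanes multiplies small correlations by about $2/\pi$, which would spoil the leading constant. We use instead a version with several colors of the conditional linear family of Qaqish [17].

**Lemma 5.1.** *Let $M$ be a symmetric $q\times q$ matrix with unit diagonal, and let $0<\beta\le1/4$. Suppose that $x^TMx\ge(1-\beta)x_j^2$ for all $x$ and $j$. For each integer $K\ge2$ there is a random partition of $\{1,\dots,q\}$ such that, for all $i,j$,*
$$\Big|\Pr[i,j\text{ co-clustered}]-\frac1K-\Big(1-\frac1K\Big)M_{ij}\Big|\le20q^2K\exp\Big(-\frac1{4\beta K^2}\Big).$$

**Proof.** The matrix $M$ is positive definite, so $M=TDT^T$ with $D$ diagonal and $T$ lower triangular with unit diagonal. Taking $x$ to be the $j$th column of $(T^T)^{-1}$ shows that $D_j\ge1-\beta$. Since $1=D_j+\sum_{i<j}T_{ji}^2D_i$, we obtain
$$\sum_{i<j}T_{ji}^2\le2\beta\le\tfrac12. \tag{1}$$

Let $\bar p=(1/K,\dots,1/K)\in\mathbb R^K$. For $j=1,\dots,q$ in turn, define
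$$p_j=\bar p+\sum_{i<j}T_{ji}\xi_i .$$
If $p_j$ has a negative coordinate, declare a failure and replace $p_j$ by $\bar p$. Draw a standard basis vector $Z_j$ with conditional mean $p_j$, and set $\xi_j=Z_j-p_j$. The coordinates of each $\xi_j$ sum to zero, so each $p_j$ is a probability vector. Co-cluster $i$ and $j$ when $Z_i=Z_j$.

The $\xi_j$ are martingale differences with coordinates in $[-1,1]$. By (1) and the Azuma–Hoeffding inequality, the probability of any failure is at most $\zeta=qK\exp(-1/(4\beta K^2))$.

Let $V_j=\sum_{i\le j}T_{ji}\xi_i$. Since $|\xi_i|\le\sqrt2$, we always have $|V_j|\le2\sqrt q$. If there is no failure, then $V_j=Z_j-\bar p$. Therefore
$$\big|\mathbb E\langle V_i,V_j\rangle-\Pr[Z_i=Z_j]+1/K\big|\le5q\zeta. \tag{2}$$
Put $\delta_l=\mathbb E|\xi_l|^2-(1-1/K)D_l$. Orthogonality of martingale differences gives
$$\mathbb E\langle V_i,V_j\rangle=(1-1/K)M_{ij}+\sum_lT_{il}T_{jl}\delta_l. \tag{3}$$
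For $i=j$, (2) and (3) yield $|\sum_lT_{jl}^2\delta_l|\le5q\zeta$. Choosing $j$ with $|\delta_j|$ maximum and using (1), we get $\max_l|\delta_l|\le10q\zeta$. By the Cauchy–Schwarz inequality, the last sum in (3) is then at most $15q\zeta$ in absolute value. The lemma follows from (2). □

We will apply Lemma 5.1 inside small random subsets of $U$. Random principal submatrices are known to approximate the spectrum of a bounded matrix [4]. We give a short proof of the estimate we need. Call a $q$-subset $Q$ *good* if $\lambda(A_Q)\le q\lambda/n+2g$.

**Lemma 5.2.** *A uniformly random $q$-subset of $U$ is good with probability at least $1-1/n$.*

**Proof.** Let $B=W^{-1}(I-J/n)A(I-J/n)$ and $\alpha=\lambda/(Wn)$. The entries of $B$ lie in $[-2,2]$, and its eigenvalues are at least $-\alpha n$. Let $I_Q$ be the diagonal projection on $Q$, and put
$$N=\tfrac1qBI_QB-\tfrac1nB^2.$$
By Hoeffding's inequality, all entries of $N$ are at most $h^{-2}$ in absolute value, except with probability $2n^2\exp(-h^3/32)\le1/n$. Assume this bound on the entries.

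Let $-\sigma q$ be the least eigenvalue of $B_Q$, and suppose that $\sigma>\alpha+2/h$. Let $v$ be a corresponding unit eigenvector, extended by zeros, and let $y=Bv$. Then
$$Nv=-\sigma y-By/n,\qquad v^TNv=\sigma^2q-|y|^2/n .$$
Since $\sum_i|v_i|\le\sqrt q$, we have $|Nv|\le\sqrt{nq}/h^2$ and $|v^TNv|\le q/h^2$. The latter bound gives $|y|\ge\sqrt{nq}/h$. The former gives
$$(\sigma-\alpha)|y|^2\le y^T(\sigma y+By/n)\le|y|\sqrt{nq}/h^2 .$$
Hence $\sigma-\alpha\le1/h$, a contradiction.

A zero-sum vector $x$ supported on $Q$ has $x^TAx=Wx^TBx$. Thus $\lambda(A_Q)\le Wq(\alpha+2/h)\le q\lambda/n+2g$. □

**Lemma 5.3.** *There are a real number $L\in[0,q-W]$ and a random partition of $U$ into sets of size at most $q$ with the following property. Each pair $e$ is co-clustered with probability at most $(L+A_e)/t_1$, and the shortfalls from these bounds sum to at most $2q$.*

**Proof.** Choose $\lfloor n/q\rfloor$ disjoint $q$-subsets, called cells, uniformly at random. Every pair lies inside a cell with the same probability $p_0$, and $(1-1/h)q/n\le p_0\le q/n$. Put $\nu=t_1p_0(1-1/h)$. As $\lambda\le Wn/2$,
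$$\nu\ge(1-2/h)(q\lambda/n+10g)\ge q\lambda/n+8g .$$

For a good cell $Q$ let $M=I+(A_Q+2h^2(J-I))/\nu$. We check the hypothesis of Lemma 5.1. Write $\sigma(x)=\sum_ix_i$. Splitting $x$ into a zero-sum vector and a constant vector gives
$$x^TA_Qx\ge-\lambda(A_Q)|x|^2-2W\sqrt q\,|\sigma(x)|\,|x|\ge-(\lambda(A_Q)+g)|x|^2-h^2\sigma(x)^2,$$
where we used $W^2q/g\le h^2$. Since $\nu-2h^2\ge\lambda(A_Q)+2g$, it follows that
$$\nu\,x^TMx\ge g|x|^2+h^2\sigma(x)^2 .$$
Suppose that $x_j=1$, and let $x'$ be $x$ with its $j$th coordinate set to zero. Applying the last inequality to $x'$, we obtain
$$\nu\,x^TMx\ge\nu-2W\sqrt q\,|x'|-4h^2|\sigma(x')|+g|x'|^2+h^2\sigma(x')^2\ge\nu-5h^2 .$$
Thus Lemma 5.1 applies with $\beta=h^{-4}$ and $K=h$. Its error is $20h^{15}\exp(-h^2/4)\le n^{-3}$. Up to this error, a pair $e$ of $Q$ is co-clustered with probability
$$\varphi_e=\frac1h+\Big(1-\frac1h\Big)\frac{A_e+2h^2}{\nu}\in\Big[\frac1h,1\Big].$$
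We have $p_0\varphi_e=(L+A_e)/t_1$, where $L=2h^2+t_1p_0/h\le2h^2+g\le q-W$.

Partition each good cell in this way and make all other elements singletons. Then, with probability $1/n$, replace the result by the partition into singletons. A pair $e$ is co-clustered with probability at most $(1-1/n)p_0(\varphi_e+n^{-3})\le p_0\varphi_e$. The cells contain at most $nq/2$ pairs, so by Lemma 5.2 the total shortfall is at most $(nq/2)(2/n+n^{-3})\le2q$. □

### 5.2. Cancelling the fluctuations

After $t_1$ independent draws from Lemma 5.3, each pair $e$ has to be co-clustered some number $u_e$ of further times to reach the total $3q+A_e$. We reduce these demands gradually, in the spirit of Rödl's nibble [18]. As in [11], the size of the sets decreases along the process. Here it is about $(\ell\ln n)/10$ when the mean demand is $\ell$, so that $O(n/\ln n)$ partitions halve $\ell$.

For nonnegative weights $z(X)$ on subsets, let $z[Y]=\sum_{X\supseteq Y}z(X)$. An *$r$-packing* of a nonnegative function $u$ on pairs is a weighting $z$ of the $r$-subsets such that $z[e]\le u_e$ for every pair $e$. Its *deficit* is the average of $u_e-z[e]$ over all pairs. Its *load* is $\max_i z[\{i\}]$.

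**Lemma 5.4.** *Let $|Q|=m$, and let $\psi_e$, for $e\in P(Q)$, be independent nonnegative variables with $\mathbb E\psi_e=1$ and $\mathbb E\psi_e^2\le\theta$. If $r\ge2$ and $r^2\theta^r\le m/2$, then $\psi$ has an $r$-packing whose expected deficit is at most $r^3\sqrt{2\theta^r/m}$.*

**Proof.** Start with $z(X)=\binom{m-2}{r-2}^{-1}\prod_{e\in P(X)}\psi_e$. Then $z[e]=\psi_eY_e$, where $Y_e$ is independent of $\psi_e$ and has mean $1$.

Two independent uniformly random $r$-sets containing $e$ share $j$ further elements with probability at most $(r^2/m)^j$. In that case they share at most $jr$ pairs other than $e$. Hence
$$\operatorname{Var}Y_e\le\sum_{j\ge1}(r^2\theta^r/m)^j\le2r^2\theta^r/m,$$
and $\mathbb E|z[e]-\psi_e|\le r\sqrt{2\theta^r/m}$.

Multiply each positive $z(X)$ by the minimum of $1$ and the ratios $\psi_e/z[e]$, for $e\in P(X)$. This produces a packing and removes total weight at most $\sum_e|z[e]-\psi_e|$. Each set contains $\binom r2$ pairs, so the deficit is at most $1+\binom r2\le r^2$ times the average of $|z[e]-\psi_e|$. □

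Packings are turned into partitions by the rounding of Kleinberg and Tardos [14].

**Lemma 5.5.** *Given an $r$-packing $z$ of load at most $R$, there is a random partition into sets of size at most $r$ that co-clusters each pair $e$ with probability $z[e]/(2R-z[e])$.*

**Proof.** Add weights on singletons so that $z[\{i\}]=R$ for all $i$. Give each set $X$ of positive weight an independent exponential time of rate $z(X)$. Assign each element to the earliest set containing it. A pair $e$ is co-clustered exactly when the earliest set meeting $e$ contains $e$. The sets meeting $e$ have total weight $2R-z[e]$. □

Let $R=20n/\ln n$ and $\gamma=1/(2R-4q)$. To keep errors from accumulating, we record a slightly larger set of pairs than each partition really co-clusters.

Suppose that, given the past, a random partition $\pi$ co-clusters each pair $e$ with probability $p'_e\le p_e<1$. The procedure $\mathrm{Complete}(\pi,p)$ returns a set $F$ containing all pairs co-clustered in $\pi$. It adds every other pair $e$ independently with probability $(p_e-p'_e)/(1-p'_e)\le p_e$. We call the added pairs *fictitious*. Given the past, $e$ belongs to $F$ with probability exactly $p_e$.

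**Algorithm 1.**

1. $\Pi\leftarrow$ the empty profile; $u_e\leftarrow3q+A_e$ for all $e$.
2. Repeat $t_1$ times:
   - draw $\pi$ as in Lemma 5.3 and add it to $\Pi$;
   - $F\leftarrow\mathrm{Complete}(\pi,p)$, where $p_e=(L+A_e)/t_1$;
   - decrease $u_e$ by one for each $e\in F$.
3. $u_e\leftarrow\max(u_e,0)$ for all $e$; $\ell\leftarrow3q-L$.
4. While $\ell>h^{-25}$:
   - $r\leftarrow1+\lceil(\ell\ln n)/10\rceil$;
   - $z\leftarrow$ an $r$-packing of $u$ of minimum deficit among those of load at most $R$;
   - draw $\pi$ from $z$ as in Lemma 5.5 and add it to $\Pi$;
   - $F\leftarrow\mathrm{Complete}(\pi,p)$, where $p_e=\gamma u_e$;
   - decrease $u_e$ by one for each $e\in F$; $\ell\leftarrow(1-\gamma)\ell$.
5. Return $\Pi$.

In step 4 a pair with $u_e=0$ is never put in $F$, so $0\le u_e\le4q$ throughout that step. Therefore $z[e]/(2R-z[e])\le\gamma u_e$, as Complete requires.

The values of $\ell$ and $r$ are deterministic, and step 4 has $t_2=O(\gamma^{-1}\ln h)=O(f)$ iterations. In both loops the sets of $\pi$ have size at most $h^8$, and $p_e\le h^8/n$. The total number of iterations is at most $hn$.

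**Claim 5.6.** *With probability $1-o(1)$, step 3 changes no $u_e$. At each test of the condition of step 4, the mean $\mu_e=\mathbb Eu_e$ satisfies $\ell\le\mu_e\le\ell+1/n$ and $\mathbb Eu_e^2\le\mu_e^2+\mu_e$.*

**Proof.** The number $X_e$ of decrements of $u_e$ in step 2 is binomial with mean $L+A_e\le q$. Thus $\mathbb E\exp(X_e)\le\exp(2q)$ and $\Pr[X_e>3q]\le\exp(-q)$. A union bound gives the first assertion.

Before step 3 the mean of $u_e$ is $3q-L\ge2q$ and its variance is at most $q$. Step 3 raises the mean by at most $t_1\exp(-q)\le1/n$ and does not raise the variance. Hence $\mathbb E[u_e(u_e-1)]\le\mu_e^2$ at the first test.

Each iteration of step 4 multiplies $\mu_e$ by $1-\gamma$, and multiplies $\mathbb E[u_e(u_e-1)]$ by $1-2\gamma\le(1-\gamma)^2$. So both properties persist. □

The demands are dependent, but the dependence is hard to detect inside a random set of $m=\lfloor n^{1/5}\rfloor$ elements.

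**Claim 5.7.** *Fix an iteration of step 4. For an $m$-subset $Q$, let $\tau(Q)$ be the total variation distance between the law of $(u_e)_{e\in P(Q)}$ at the start of this iteration and the product of its marginals. The average of $\tau(Q)$ over all $Q$ is $O(h^{17}n^{-1/5})$.*

**Proof.** For a random set $S$ put $\omega(S)=\mathbb E[|S|(|S|-1)]$. Suppose that $S$ and $S'$ contain each element with the same probability. Then their total variation distance is at most $2\omega(S)+2\omega(S')$. Indeed,
$$\Pr[S=\{e\}]=\Pr[e\in S]-\Pr[e\in S,\ |S|\ge2],$$
so the absolute differences between the two laws on singletons sum to at most $\omega(S)+\omega(S')$. The same bound holds on larger sets, and the distance is at most the sum of the differences over nonempty sets.

In Algorithm 1, the probability $p_e$ depends only on $e$, on the iteration, and on which earlier sets $F$ contained $e$. Consider a second process, in which the pairs of $Q$ follow the same rules independently of one another. Let $F'$ be the set of pairs it selects in an iteration. Its demands have the product law in the statement.

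Couple the processes one iteration at a time, using an optimal coupling of $F\cap P(Q)$ and $F'$ given the past. As long as they have agreed, these two sets have the same conditional marginals. Thus $\tau(Q)$ is at most the sum, over the preceding iterations, of $2\omega(F\cap P(Q))+2\omega(F')$.

Clearly $\omega(F')\le(m^2h^8/n)^2$. The degree of an element in the graph $F$ is at most $h^8$ plus a sum of conditionally independent indicators of total mean at most $h^8$. Its second moment is therefore $O(h^{16})$. So $F$ has in expectation $O(nh^{16})$ pairs of adjacent edges and $O(n^2h^{16})$ pairs of disjoint edges. A random $Q$ contains such a pair with probability at most $(m/n)^3$ and $(m/n)^4$ respectively.

Each iteration thus contributes $O(h^{16}m^4/n^2)$ on average, and there are at most $hn$ iterations. □

**Claim 5.8.** *In every iteration of step 4, the expected deficit of $z$ is at most $h^{O(1)}n^{-1/20}$.*

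**Proof.** For each $m$-subset $Q$ we define a packing $z_Q$ of the restriction of $u$ to $P(Q)$. If some $i\in Q$ has $\sum_{j\in Q}u_{ij}>2\ell(m-1)$, let $z_Q=0$. Otherwise let $z_Q$ be an $r$-packing of minimum deficit. In both cases its load is at most
$$\frac{2\ell(m-1)}{r-1}\le\frac{20(m-1)}{\ln n}.$$

Suppose first that the demands in $Q$ are independent, with their true marginals. Recall that $h^{-25}<\ell\le3q$. By Claim 5.6 and Hoeffding's inequality, the first case has probability at most $m\exp(-(m-1)\ell^2/(32q^2))\le1/n$.

The variables $\psi_e=u_e/\mu_e$ have mean $1$ and second moment at most $\theta=1+1/\ell$. By the choice of $r$,
$$\theta^r\le(1+1/\ell)^2n^{1/10}\le h^{O(1)}n^{1/10}.$$
Hence Lemma 5.4 applies. Multiplying its packing by $\ell\le\mu_e$ gives a packing of $u$ with expected deficit at most $1/n+\ell r^3\sqrt{2\theta^r/m}$. Every deficit lies in $[0,4q]$, so the expected deficit of $z_Q$ is at most $h^{O(1)}n^{-1/20}$.

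Under the true law this expectation increases by at most $4q\,\tau(Q)$. By Claim 5.7, its average over $Q$ is still at most $h^{O(1)}n^{-1/20}$.

Finally, $\binom{n-2}{m-2}^{-1}\sum_Qz_Q$ is an $r$-packing of $u$ on $U$. Its load is at most $\frac{n-1}{m-1}\cdot\frac{20(m-1)}{\ln n}\le R$, and its deficit is the average of the deficits of the $z_Q$. The packing chosen by the algorithm is at least as good. □

**Lemma 5.9.** *There is a profile $\Pi$ of at most $\lambda+O(f)$ partitions such that the numbers $\rho_e=3q+A_e-s_\Pi(e)$ lie in $\{0,\dots,4q\}$ and sum to at most $n^2h^{-24}$.*

**Proof.** Algorithm 1 returns $t_1+t_2=\lambda+O(f)$ partitions. Suppose step 3 changes no demand. Then $\rho_e$ equals the final value of $u_e$ plus the number of iterations in which $e$ was fictitious. In particular $0\le\rho_e\le3q+W\le4q$.

By Lemma 5.3, step 2 creates at most $2qt_1$ fictitious pairs in expectation. In an iteration of step 4, the conditional probability that $e$ is fictitious is at most
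$$\gamma u_e-\frac{z[e]}{2R}\le\gamma\Big(u_e-z[e]+\frac{8q^2}R\Big).$$
By Claim 5.8 and $\gamma t_2=O(\ln h)$, the expected number of fictitious pairs in the whole run is at most $h^{O(1)}n^{2-1/20}$.

By Claim 5.6, the final demands have expected sum at most $\binom n2(h^{-25}+1/n)$. The two expectations add up to at most $n^2h^{-25}$. Markov's inequality and the first assertion of Claim 5.6 show that some run has the required properties. □

### 5.3. Repairing the remaining pairs

Few pairs remain, but a single element may belong to many of them, so matchings alone do not suffice. We modify a block design, as is usual in work on clique partitions of nearly complete graphs (see [7]).

**Lemma 5.10.** *Let $r$ be an integer with $2\le r\le\sqrt n$, and let $H$ be a graph on $U$ with at most $n^2/r^3$ edges. There is a profile of $O(n/r)$ partitions that co-clusters each edge of $H$ exactly twice and every other pair exactly once.*

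**Proof.** Let $Y$ be the set of vertices of degree greater than $n/r$, so that $|Y|\le2n/r^2$. Choose a prime $p$ with $n/r\le p\le2n/r$, and identify $U$ with a subset of $\{1,\dots,r\}\times\mathbb Z_p$. A *line* of slope $\beta$ is the intersection of $U$ with a set $\{(i,\alpha+\beta i):1\le i\le r\}$. The lines of each slope partition $U$. Since $r\le p$, two elements with different first coordinates lie on exactly one line.

As $|Y|\le p$, we can assign distinct slopes to the elements of $Y$. Put the partitions of all unassigned slopes in the profile. For each $y\in Y$ and each line $X$ of the slope assigned to $y$, form the set
$$\{y\}\cup\{x\in X\setminus Y:\ xy\in H\}.$$
Each of these sets meets at most $p+r|Y|=O(n/r)$ others. Greedy coloring distributes them among $O(n/r)$ partitions, which we complete with singletons.

The new sets cover each edge of $H$ between $Y$ and $U\setminus Y$ exactly once. Any other pair they cover lies on a line of an assigned slope, and is covered only once in total. Hence no pair is co-clustered too often.

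Consider the multigraph of co-clusterings that are still missing. At each element, at most $p+r|Y|$ pairs lie on no line of an unassigned slope. Moreover, at most $\max(n/r,|Y|)$ edges of $H$ at that element are not covered by the new sets. So this multigraph has maximum degree $O(n/r)$, and $O(n/r)$ matchings complete the profile. □

**Proof of Lemma 4.1.** Take the profile of Lemma 5.9. For $j=1,\dots,4q$, the graph $H_j=\{e:\rho_e\ge j\}$ has at most $n^2h^{-24}$ edges. Apply Lemma 5.10 to each $H_j$ with $r=h^8$, and add all the resulting partitions. There are $O(qn/h^8)=O(n/\ln n)$ of them, and they co-cluster each pair $e$ exactly $4q+\rho_e$ times. The whole profile has at most $\lambda+O(f)$ partitions and satisfies $s_\Pi(e)=A_e+7q=A_e+7h^7$. □
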